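# Temporal Reasoning, 3-Colourability, and Datalog with Finite-Domain Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky and Kára showed that Datalog cannot decide the satisfiability of constraints $x>\min(y,z)$ over the rationals, although this problem can be solved in linear time. We determine how far their result extends when the program may call oracles for finite-domain constraint satisfaction problems or their promise versions. Such a program exists if and only if there is one, with the same oracles, for graph 3-colourability. This holds for every finite temporal constraint language outside Datalog. With the oracle for a finite structure $A$, a program exists precisely when $A$ has no cyclic polymorphism, that is, when $A$ lies on the NP-complete side of the finite-domain dichotomy. No complexity-theoretic assumption is needed.

*Keywords:* constraint satisfaction, temporal reasoning, Datalog reductions, promise problems, cyclic polymorphisms

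## 1 Introduction

Many scheduling and planning tasks ask whether events can be ordered in time subject to qualitative constraints. For classical constraint languages such as Ord-Horn [19], this can be decided by local consistency, and hence by a Datalog program. Bodirsky and Kára [5] gave a quadratic algorithm for the larger class of *ll-closed* constraints and proved that Datalog does not suffice for this class. It fails already for the relation
$$R^{\min}=\{(x,y,z)\in\mathbb Q^3 \mid x>y \,\vee\, x>z\},$$
which expresses an OR-precedence constraint and whose constraint satisfaction problem (CSP) can be solved in linear time [17].

They also remarked that their algorithm differs from the algebraic algorithms used for finite domains. This suggests a stronger lower bound than the one they proved. Can Datalog solve $\mathrm{CSP}(R^{\min})$ when it may use finite-domain algorithms as subroutines?

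Much has been learned since then about both kinds of problem. The CSP of a finite structure is in P if the structure has a cyclic polymorphism, and is NP-complete otherwise [2, 11, 23]. The tractable temporal languages are known [6]. Bodirsky and Rydval [10] determined which of them can be solved in Datalog and which in fixed-point logic, and the finite ll-closed languages are all solvable in the latter. Thus lower bounds against extensions of fixed-point logic cannot answer our question.

One particular reduction to finite domains, that of Bodirsky and Mottet [8], is known to give no tractability results for temporal CSPs [10]. Infinite-domain CSPs also yield promise problems that sandwich no finite structure with a cyclic polymorphism [18, 22]. Neither fact rules out general *Datalog reductions* in the sense of Dalmau and Opršal [12], or procedures that feed the answers of a subroutine back into the propagation, such as cohomological consistency [20]. Reductions by sampling do apply to $R^{\min}$ [7, 18], but they use a finite domain that grows with the instance.

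We study Datalog programs that build queries to oracles and use the answers recursively. Let $\Gamma$ be a finite temporal constraint language whose CSP cannot be solved by Datalog, for example $\{R^{\min}\}$. We prove that

> *a set of finite-domain CSP or promise CSP oracles enables Datalog to solve $\mathrm{CSP}(\Gamma)$ if and only if it enables Datalog to solve 3-colourability.*

In particular, a finite-domain promise CSP is NP-hard as soon as it admits a Datalog reduction from the linear-time problem $\mathrm{CSP}(R^{\min})$. The equivalence holds more generally for *compact* oracles, which cover linear equations over $[0,1]$ and over the integers.

We then show that Datalog cannot solve 3-colourability, and hence cannot solve $\mathrm{CSP}(\Gamma)$, with any combination of compact oracles that have cyclic polymorphisms. This lower bound is tight in two respects. Every finite structure without a cyclic polymorphism solves $\mathrm{CSP}(\Gamma)$ with a single query. Moreover, there is a non-compact oracle with a cyclic polymorphism that solves $\mathrm{CSP}(R^{\min})$.

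The main idea is to encode a graph by an exponentially large instance of $\mathrm{CSP}(R^{\min})$ in such a way that every colouring orders the variables lexicographically. The comparison of two variables then depends on the colour of a single vertex. We use this to compress a run of the program on the large instance into a run of another program on the graph.

## 2 Constraint Languages and Programs with Oracles

All structures have non-empty domains and finite relational signatures. A *temporal constraint language (TCL)* is a structure with domain $\mathbb Q$ whose relations are first-order definable in $(\mathbb Q,<)$. In particular, all TCLs in this paper are finite languages. We write $tp(\bar t)$ for the weak linear order that a tuple $\bar t$ of rationals induces on its positions.

An instance $\Phi$ of $\mathrm{CSP}(\Gamma)$ consists of a finite non-empty set of *elements* and a set of constraints $R(\bar a)$ on them. A *solution* is a homomorphism from $\Phi$ to $\Gamma$. We reserve the word *variable* for the variables of a rule. The problem 3-colourability is $\mathrm{CSP}(K_3)$, where $K_3=(\{1,2,3\};E)$ and $E$ is disequality. A *cyclic polymorphism* of a structure $C$ is a homomorphism $\omega\colon C^p\to C$, for some $p\ge2$, that satisfies $\omega(x_1,\dots,x_p)=\omega(x_2,\dots,x_p,x_1)$.

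**Definition 1.** An *oracle* is a pair $(A,B)$ of structures with a homomorphism $A\to B$. It is

- *compact* if the domain of $A$ carries a compact Hausdorff topology in which all relations of $A$ are closed;
- *cyclic* if $A\to C\to B$ for some structure $C$ with a cyclic polymorphism.

The oracle stands for the promise problem $\mathrm{PCSP}(A,B)$ of distinguishing instances with a solution in $A$ from instances with no solution in $B$. We write $A$ for $(A,A)$. Every oracle $(A,B)$ with finite $A$ is compact.

**Definition 2.** Let $\mathcal O$ be a set of oracles. An *$\mathcal O$-program* for $\mathrm{CSP}(\Gamma)$ has finitely many function symbols and finitely many intensional predicates, including a 0-ary predicate $\mathtt{false}$. Some of the intensional predicates are *attached* to an oracle from $\mathcal O$. The program has finitely many rules, of the following two kinds:
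$$P(\bar y)\leftarrow\phi_1,\dots,\phi_l \qquad\text{(ordinary rules)},$$
$$P(\bar y):M\big(f_1(\bar z_1),\dots,f_m(\bar z_m)\big)\leftarrow\phi_1,\dots,\phi_l\qquad\text{(posting rules)}.$$
Here $P$ is intensional and $l\ge0$. Each $\phi_i$ applies an intensional predicate or a relation symbol of $\Gamma$ to variables. In a posting rule, $P$ is attached to an oracle, $M$ is a relation symbol of that oracle, and the $f_j$ are function symbols. Variables may be repeated and need not occur in the body.

A *ground rule* is obtained by substituting elements of the instance for the variables of a rule. The evaluation starts from the constraints of the instance. Once its body has been derived, a ground ordinary rule derives its head. A ground posting rule instead adds the constraint $M(f_1(\bar b_1),\dots,f_m(\bar b_m))$ to the *query* of the literal $P(\bar a)$ before the colon. Thus a query is an instance whose elements are ground terms.

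Suppose that $P$ is attached to $(A,B)$. The *eager* evaluation derives $P(\bar a)$ when its query has no solution in $A$. The *cautious* evaluation does so when the query has no solution in $B$. All steps are monotone, so each evaluation has a unique result, which is reached in polynomially many steps. The program *solves* $\mathrm{CSP}(\Gamma)$ if

- the eager evaluation derives $\mathtt{false}$ on no satisfiable instance, and
- the cautious evaluation derives $\mathtt{false}$ on every unsatisfiable instance.

Such a program is correct however the oracles behave outside their promises. For $\mathcal O=\emptyset$ we obtain Datalog.

A *Datalog reduction* from $\mathrm{CSP}(\Gamma)$ to an oracle is a program that solves $\mathrm{CSP}(\Gamma)$ and in which $\mathtt{false}$ is the only attached predicate and occurs only before the colon of posting rules. It asks a single query. This corresponds to the Datalog$^\cup$ reductions of [12].

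**Example.** Consider the relations $x+y=z$ and $x=1$ on three domains: the interval $[0,1]$, the ring of 2-adic integers, and the product of the rings of $q$-adic integers over all odd primes $q$. These oracles are compact. They are also cyclic, by averaging two, three, and two arguments, respectively. By the Smith normal form, a system of integer linear equations is solvable over $\mathbb Z$ if and only if it is solvable over both rings.

A typical program with these oracles has predicates $N_o(\bar x)$ stating that a tuple $\bar x$ of bounded length cannot have the weak order $o$. To $N_o(\bar x)$ it posts a linear system for weights $f_{o'}(\bar y)$. The system requires consistent marginals, weight 0 for all orders excluded so far, and $f_o(\bar x)=1$. Solving these systems over $\mathbb Z$ gives the temporal analogue of cohomological consistency.

A structure $\Delta$ *pp-constructs* $\Gamma$ if $\Gamma$ is homomorphically equivalent to a structure whose domain is a finite power of the domain of $\Delta$ and whose relations are definable in $\Delta$ using atoms, equality, conjunction, and existential quantification. We use the following known results.

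**Theorem 3.**

a) (from [2, 3]) *A finite structure without a cyclic polymorphism pp-constructs every finite structure. This applies to $K_3$ and to the Boolean 1-in-3 relation.*

b) (from [10, Theorem 1.2]) *If no Datalog program solves the CSP of a TCL $\Gamma$, then $\Gamma$ pp-constructs $(\mathbb Q;R^{\min})$ or the Boolean 1-in-3 relation.*

The next lemma is standard for programs without oracles [1, 12].

**Lemma 4.**

a) *If $\Delta$ pp-constructs $\Gamma$, then $\mathrm{CSP}(\Gamma)$ has a Datalog reduction to $\Delta$.*

b) *Suppose that $\mathrm{CSP}(\Gamma)$ has a Datalog reduction to $\Delta$ and that an $\mathcal O$-program $\Pi$ solves $\mathrm{CSP}(\Delta)$. Then some $\mathcal O$-program solves $\mathrm{CSP}(\Gamma)$. If $\Pi$ is a Datalog reduction, so is the new program.*

*Proof.* An expression $P(f_1(\bar z_1),\dots,f_r(\bar z_r))$ can be *flattened*: we read it as a new symbol $P_{f_1,\dots,f_r}$ applied to $\bar z_1,\dots,\bar z_r$. This applies to predicates and to function symbols.

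For a), let $d$ be the exponent of the power. Replace each element $x$ by terms $f_1(x),\dots,f_d(x)$. Replace each constraint $R(\bar x)$ by the atoms of its definition, with a separate term $g(\bar x)$ for each quantified variable. Using flattened predicates, ordinary rules compute the equivalence relation on terms generated by the equality atoms. Post all constraints obtained from the other atoms by replacing terms with equivalent ones. This query is homomorphically equivalent to its quotient by the equivalence relation, and the quotient is satisfiable exactly when the input is.

For b), let $\Phi^*$ be the query that the reduction produces on $\Phi$, with all ground terms as elements. We may assume that there is at least one function symbol. In each rule of $\Pi$, replace every variable by a function symbol of the reduction applied to fresh variables, in all possible ways, and flatten. Flattened predicates inherit their oracles. Add the rules of the reduction, with intensional predicates renamed apart, and turn its posting rules into ordinary rules that derive the flattened constraints. Each evaluation of this program on $\Phi$ reproduces, in flattened form, the corresponding evaluation of $\Pi$ on $\Phi^*$. The construction preserves the form of a Datalog reduction. ∎

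## 3 Colourings as Temporal Constraints

We use the alphabet $\Sigma=\{1,2,3,\circ,*\}$. The letter $*$ means that a vertex is uncoloured, and $\circ$ means that its colour is 2 or 3. Each colour $d$ determines a linear order $<_d$ on $\Sigma$:
$$
\begin{aligned}
&1<_1 * <_1 2<_1 3<_1\circ,\\
&2<_2\circ<_2 * <_2 1<_2 3,\\
&3<_3\circ<_3 * <_3 1<_3 2.
\end{aligned}
$$
For every colour $d$ the following hold.

1. $1<_d *$ or $\circ<_d *$.
2. $2<_d\circ$ or $3<_d\circ$.
3. $*<_d e$ for each colour $e\ne d$.

Let $G$ be an instance of $\mathrm{CSP}(K_3)$ with vertex set $V=\{v_1,\dots,v_n\}$. We regard maps $a\colon V\to\Sigma$ as words of length $n$, and write $a[v\mapsto\sigma]$ for the word obtained by changing the letter at $v$ to $\sigma$. The instance $\Phi_G$ of $\mathrm{CSP}(R^{\min})$ has all $5^n$ words as elements. It has the *splitting constraints*
$$
\begin{aligned}
&R^{\min}\big(a,\ a[v\mapsto1],\ a[v\mapsto\circ]\big)&&\text{whenever } a(v)=*,\\
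&R^{\min}\big(a,\ a[v\mapsto2],\ a[v\mapsto3]\big)&&\text{whenever } a(v)=\circ.
\end{aligned}
$$
For each edge $E(u,v)$ it also has the *conflict constraints*
$$R^{\min}\big(a,\ a[u\mapsto *],\ a[v\mapsto *]\big)\qquad\text{whenever } a(u)=a(v)\in\{1,2,3\}.$$
Passing from an assignment to its neighbours along a violated constraint is also the idea behind Goldberg's stable sets of points [14]. Here we combine it with lexicographic orders.

For $s\colon V\to\{1,2,3\}$, let $<_s$ be the lexicographic order on words in which position $v_j$ is ordered by $<_{s(v_j)}$.

**Lemma 5.**

a) *If $G$ is not 3-colourable, then $\Phi_G$ has no solution.*

b) *For every map $s\colon V\to\{1,2,3\}$, the order $<_s$ satisfies all splitting constraints. If $s(u)\ne s(v)$, it also satisfies the conflict constraints of the edge $E(u,v)$.*

*Proof.* a) A word containing $*$ or $\circ$ is the first argument of a splitting constraint. Every other word assigns colours to all vertices, and some edge is monochromatic under it. Hence it is the first argument of a conflict constraint. So no word can receive the least value in a solution.

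b) Two words that differ only at $v$ are compared by $<_{s(v)}$. Properties 1 and 2 therefore give the splitting constraints. If $a(u)=a(v)=e$ and $s(u)\ne s(v)$, then $e$ differs from $s(u)$ or from $s(v)$. Property 3 now gives the conflict constraint. ∎

In particular, $\Phi_G$ is satisfiable if and only if $G$ is 3-colourable. The following notion records how the order of a few words depends on $s$.

**Definition 6.** Let $Z$ be a finite set and $Y$ a set of *labels*. Take words $a_z\in\Sigma^m$ for $z\in Z$, where $m\ge1$, and a map $\lambda\colon\{1,\dots,m\}\to Y$. Their *table* is the following map $T$ on $Z\times Z$. If $a_z=a_{z'}$, then $T(z,z')$ is the symbol "$=$". Otherwise
$$T(z,z')=\big(\lambda(j),\,a_z[j],\,a_{z'}[j]\big),$$
where $j$ is the first position at which the two words differ. Any map that arises in this way is a *table on $Z$ over $Y$*.

For a tuple $\bar z=(z_1,\dots,z_r)$ over $Z$, let $T|\bar z$ be the table $(i,j)\mapsto T(z_i,z_j)$ on $\{1,\dots,r\}$. Applying any map $Y\to Y'$ to the labels of a table gives a table over $Y'$. For a family $\bar a$ of elements of $\Phi_G$, let $tab(\bar a)$ be its table over $V$, with $\lambda(j)=v_j$.

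A table $T$ and a map $s\colon Y\to\{1,2,3\}$ determine a weak linear order $T^s$ on $Z$. In this order, $z$ and $z'$ are tied if $T(z,z')$ is "$=$", and $z$ is below $z'$ if $T(z,z')=(y,\sigma,\sigma')$ with $\sigma<_{s(y)}\sigma'$. It is a weak linear order because it is a lexicographic order of the words from which $T$ arises. Note that $(T|\bar z)^s$ is the order that $T^s$ induces on the positions of $\bar z$.

## 4 $R^{\min}$-Constraints and Compact Oracles

We now turn programs for $R^{\min}$ into programs for 3-colourability.

**Theorem 7.** *Let $\mathcal O$ be a set of compact oracles. If an $\mathcal O$-program $\Pi$ solves $\mathrm{CSP}(R^{\min})$, then some $\mathcal O$-program $\Pi'$ solves $\mathrm{CSP}(K_3)$. If $\Pi$ is a Datalog reduction, so is $\Pi'$.*

We first evaluate $\Pi$ on the rationals themselves. For a finite non-empty set $F\subset\mathbb Q$, consider the instance with elements $F$ and all constraints $R^{\min}(x,y,z)$ that are true on $F$. Let $P^{\mathbb Q}$ be the set of tuples $\bar t$ such that the eager evaluation derives $P(\bar t)$ for some $F$. For the input symbol, this set is $R^{\min}$ itself.

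Enlarging $F$ preserves derivations. Hence the relations $P^{\mathbb Q}$ are closed under the ordinary rules. Membership in them depends only on $tp(\bar t)$. All the instances considered are satisfiable, so $\mathtt{false}^{\mathbb Q}$ is empty.

For an attached predicate $P$, let $J_P(\bar t)$ be the possibly infinite set of constraints posted to $P(\bar t)$ by ground rules over $\mathbb Q$ whose bodies hold in these relations. The next lemma uses the standard method for obtaining canonical functions [9].

**Lemma 8.** *Let $P$ be attached to a compact oracle $(A,B)$, and let $\bar t\notin P^{\mathbb Q}$. Then $J_P(\bar t)$ has a solution $g$ in $A$, defined on all ground terms over $\mathbb Q$, such that $g(f(\bar b))$ depends only on $f$ and $tp(\bar t,\bar b)$.*

*Proof.* Every finite subset of $J_P(\bar t)$ is posted during the eager evaluation for a sufficiently large $F$. Since $P(\bar t)$ is not derived there, the subset has a solution in $A$. By Tychonoff's theorem, the solutions of $J_P(\bar t)$ form a non-empty compact subset of the space of all maps from ground terms to $A$.

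Consider the group of automorphisms of $(\mathbb Q,<)$ that fix $\bar t$, with the topology of pointwise convergence on the discrete set $\mathbb Q$. It permutes the ground terms, with open stabilisers, and preserves $J_P(\bar t)$. So it acts continuously on the space of solutions.

Pestov [21] proved that every continuous action of $\mathrm{Aut}(\mathbb Q,<)$ on a non-empty compact Hausdorff space has a fixed point. Our group is a finite power of $\mathrm{Aut}(\mathbb Q,<)$. It has the same property, because each factor acts on the common fixed points of the preceding factors. Let $g$ be a fixed solution. If $tp(\bar t,\bar b)=tp(\bar t,\bar b')$, then an automorphism fixing $\bar t$ maps $\bar b$ to $\bar b'$, and so $g(f(\bar b))=g(f(\bar b'))$. ∎

*Proof of Theorem 7.* Let $k\ge3$ bound the number of variables in a rule of $\Pi$. Let $Y$ be a set of $k^2$ variables.

Let $P$ be a predicate or function symbol of $\Pi$, and let $T$ be a table on $\{1,\dots,r\}$. We define an atom or term $P[T]$ as follows. Its symbol consists of $P$ together with $T$ with the labels erased. Its arguments are the erased labels, listed in a fixed order of the pairs $(i,j)$. Thus $P[T]$ determines $P$ and $T$. All new predicates are intensional, and they inherit the oracle of $P$ if there is one. For the empty table $T$ we identify $\mathtt{false}[T]$ with $\mathtt{false}$.

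The program $\Pi'$ has two groups of rules.

- *Input rules.* Let $T$ be a table on $\{1,2,3\}$ over $Y$. Let $\beta$ be empty or an atom $E(y,y')$ with $y,y'\in Y$. We include $R^{\min}[T]\leftarrow\beta$ if $T^s$ satisfies $R^{\min}$ for every $s\colon Y\to\{1,2,3\}$ that satisfies $\beta$.

- *Translated rules.* Take a rule of $\Pi$ with variable set $Z$, and a table $T$ on $Z$ over $Y$. Replace each body atom $P(\bar z)$, and likewise the head of an ordinary rule, by $P[T|\bar z]$. Replace a posting head $P(\bar y):M(f_1(\bar z_1),\dots,f_m(\bar z_m))$ by
$$P[T|\bar y]:M\big(f_1[T|\bar y\bar z_1],\dots,f_m[T|\bar y\bar z_m]\big).$$

There are finitely many such rules. If $\Pi$ has the form of a Datalog reduction, then so does $\Pi'$.

A table on $Z$ contains at most $k^2$ labels. Therefore, on an input $G$ with vertex set $V$, the ground translated rules are exactly those given by the same recipe with tables over $V$.

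*Suppose first that $G$ is not 3-colourable.* We claim that whenever the cautious evaluation of $\Pi$ on $\Phi_G$ derives $P(\bar a)$, the cautious evaluation of $\Pi'$ on $G$ derives $P[tab(\bar a)]$. We use induction on the derivation.

The table of a splitting constraint has a single label. The labels in the table of a conflict constraint are the ends of its edge. Hence, for the constraints of $\Phi_G$, the claim follows from Lemma 5 b) and the input rules. An application of an ordinary rule is matched by the translated rule for the table of the words substituted for its variables.

Finally, suppose that $P(\bar a)$ is derived because its query has no solution in $B$. By induction, each ground posting rule that contributed to this query is matched in the same way. Consequently
$$f(\bar b)\ \longmapsto\ f[tab(\bar a,\bar b)]$$
is a homomorphism from this query to the final query of $P[tab(\bar a)]$. The latter therefore has no solution in $B$ either, which proves the claim.

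By Lemma 5 a), the cautious evaluation of $\Pi$ derives $\mathtt{false}$ on $\Phi_G$. Hence that of $\Pi'$ derives $\mathtt{false}$ on $G$.

*Now suppose that $G$ has a 3-colouring $s$.* We claim that every intensional literal derived by the eager evaluation of $\Pi'$ has the form $P[T]$, where $T$ is a table over $V$ and the rational tuples with order $T^s$ belong to $P^{\mathbb Q}$. Again we use induction.

For input rules the claim holds by their definition. For a translated ordinary rule with table $T$, assign rationals in the order $T^s$ to the variables of the original rule. Its body then holds over $\mathbb Q$ by induction, and hence so does its head.

It remains to consider a literal derived by an oracle $(A,B)$. Its query is non-empty, so the literal is $P[T_0]$ for some table $T_0$. Choose $\bar t$ with $tp(\bar t)=T_0^s$, and assume for contradiction that $\bar t\notin P^{\mathbb Q}$. Let $g$ be the solution from Lemma 8.

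Each term in the query of $P[T_0]$ has the form $f[T']$, where the restriction of $T'$ to its first $|\bar t|$ positions is $T_0$. So there is a tuple $\bar b$ with $tp(\bar t,\bar b)=(T')^s$. Put
$$g'(f[T'])=g(f(\bar b)).$$
By Lemma 8, this value does not depend on the choice of $\bar b$.

Consider a constraint of the query. It was posted by a translated rule with a table $T$ such that $T|\bar y=T_0$. Assign rationals in the order $T^s$ to the variables of the original rule. After applying an automorphism of $(\mathbb Q,<)$, we may assume that $\bar y$ receives the value $\bar t$. Let $\bar b_j$ be the value of $\bar z_j$. The body holds over $\mathbb Q$ by induction, so $M(f_1(\bar b_1),\dots,f_m(\bar b_m))$ belongs to $J_P(\bar t)$ and is satisfied by $g$. Since $g'(f_j[T|\bar y\bar z_j])=g(f_j(\bar b_j))$ for all $j$, the map $g'$ satisfies the constraint.

Thus the query has a solution in $A$, a contradiction. This proves the claim. As $\mathtt{false}^{\mathbb Q}$ is empty, $\Pi'$ does not derive $\mathtt{false}$ on $G$. ∎

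## 5 Oracles with Cyclic Polymorphisms

If $\mathrm P\ne\mathrm{NP}$, then Theorem 7 already excludes all compact oracles whose promise problems are in P. For cyclic oracles, the following theorem removes this assumption.

**Theorem 9.** *If all oracles in $\mathcal O$ are cyclic, then no $\mathcal O$-program solves $\mathrm{CSP}(K_3)$.*

Dalmau and Opršal [12] noted the lack of an unconditional proof even for Datalog reductions to finite structures, so we give a full argument. Inconsistent linear systems for several primes were combined against affine relaxations by Berkholz and Grohe [4] and by Lichter and Pago [16]. The use of cyclic polymorphisms to produce symmetric solutions appears, for example, in [15]. We apply both ideas to equations over an alternating group.

Fix a finite set $\mathcal P$ of primes. Let $H$ be an alternating group whose degree is at least 5 and at least every $p\in\mathcal P$, and let $\ell=|H|$. Since $H$ is simple, it is generated by its elements of order $p$ for each $p\in\mathcal P$. Hence every element is a product $g_1\cdots g_\ell$ with $g_i^p=1$ for all $i$. Let $\Delta_H$ be the structure on $H$ with all singleton unary relations and the 4-ary relation $x_1x_2=x_3x_4$.

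Fix $k\ge4$, and put $b=2k+1$ and $N=(2k+1)(\ell b+2)$. Take a grid of $N\times N$ cells, with edges directed rightwards and downwards. The elements of the instance $\Psi$ of $\mathrm{CSP}(\Delta_H)$ are the edges. Each cell imposes the constraint
$$\text{top}\cdot\text{right}=\text{left}\cdot\text{bottom}.$$
One edge on the border of the grid is required to take a fixed value other than 1, and all other border edges must take the value 1. The cell constraints force all directed paths from the top left corner to the bottom right corner to have the same product. So $\Psi$ is unsatisfiable.

A *labelling* is an assignment to all edges that satisfies the border constraints. Its *defects* are the cells whose constraints it violates. A row or column *meets* a set $S$ of edges if one of its cells has a side in $S$. A cell is *$S$-free* if neither its row nor its column meets $S$. If $|S|\le k$, then at most $2k$ rows and at most $2k$ columns meet $S$.

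Defects can be *shifted* along a path $c_0,\dots,c_m$ of distinct cells in which consecutive cells share a side. For $i=0,\dots,m-1$ in turn, change the side shared by $c_i$ and $c_{i+1}$ so that $c_i$ is satisfied. Afterwards $c_m$ is the only possible defect on the path, and cells off the path are unaffected. Between two $S$-free cells we can take the path that follows the row of the first and the column of the second. Shifting along this path changes no edge of $S$.

For $|S|\le k$, let $W(S)$ be the set of restrictions to $S$ of those labellings whose defects are all $S$-free.

**Lemma 10.** *The set $W(\emptyset)$ is non-empty. For $|S|\le k$, every map in $W(S)$ satisfies the constraints of $\Psi$ whose edges all lie in $S$. If $S'\subseteq S$, then the restrictions to $S'$ of the maps in $W(S)$ are exactly the maps in $W(S')$.*

*Proof.* Every cell is $\emptyset$-free, and a cell with a side in $S$ is not $S$-free. This gives the first two statements. Every $S$-free cell is $S'$-free, so restriction maps $W(S)$ into $W(S')$. Conversely, take a labelling whose defects are all $S'$-free. We can shift all of them into one $S$-free cell without changing the values on $S'$. ∎

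The next lemma shows that each of these local solutions belongs to a family parametrised by a vector space over $\mathbb F_p$, for any $p\in\mathcal P$.

**Lemma 11.** *Let $p\in\mathcal P$, $|S_0|\le k$, and $h\in W(S_0)$. There are a finite vector space $U$ over $\mathbb F_p$ and maps $\eta_S\colon U\to W(S)$, for all $S\supseteq S_0$ with $|S|\le k$, such that*

a) *every $\eta_S(u)$ extends $h$;*

b) *whenever $S_0\subseteq S'\subseteq S$, there is $w\in U$ with $\eta_S(u)|_{S'}=\eta_{S'}(u+w)$ for all $u\in U$.*

*Proof.* By the choice of $N$, there are $\ell b+2$ consecutive rows and $b+2$ consecutive columns that do not meet $S_0$. Discard the first and the last of these rows and of these columns. The others intersect in a rectangle $D$, which we divide from top to bottom into square blocks $D_1,\dots,D_\ell$ of side $b$. All cells of $D$ are $S_0$-free. No edge incident with a vertex of $D$ lies in $S_0$ or on the border of the grid. By shifting, we obtain a labelling that extends $h$ and has all its defects in $D$.

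We first normalise this labelling on the boundary of $D$. A *twist* by $\gamma\in H$ at a vertex multiplies the values of outgoing edges by $\gamma$ on the left, and those of incoming edges by $\gamma^{-1}$ on the right. Twists at vertices of $D$ preserve the set of defects, the border constraints, and the values on $S_0$.

The boundary of $D$ without the topmost edge of its left side is a path. By twisting at the successive vertices of this path, we give all its edges the value 1. Write the value of the remaining boundary edge as $g_1\cdots g_\ell$ with $g_i^p=1$.

Twists at inner vertices of the left side of $D$ can produce any sequence of values on that side with the same product. They do not affect the rest of the boundary. We thus obtain a labelling $L$ in which the topmost edge $e_i$ of the left side of $D_i$ has the value $g_i$ for each $i$, and all other boundary edges of $D$ have the value 1.

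Let $I$ be the set of edges that are interior to some block. For $x\in\mathbb F_p^I$, define a labelling $L_x$ as follows.

- An edge $e$ interior to $D_i$ gets the value $g_i^{x(e)}$.
- Edges separating two blocks get the value 1.
- All other edges keep their values from $L$.

Then $L_x$ extends $h$ and has no defects outside $D$.

Extend $x$ by 1 on $e_1,\dots,e_\ell$ and by 0 on the other boundary edges of the blocks. Define the *charge* of a cell of $D$ to be
$$x(\text{top})+x(\text{right})-x(\text{left})-x(\text{bottom})\in\mathbb F_p.$$
A cell of charge 0 is not a defect of $L_x$. The charges in each block sum to $-1$, because the interior edges cancel. Let $U\le\mathbb F_p^I$ be the subspace of vectors whose addition changes no charge.

Let $|S|\le k$. Call $x$ *$S$-good* if all cells of non-zero charge are $S$-free. Since $b>2k$, each block $D_i$ contains an $S$-free cell $c_i$. Charges can be shifted within a block just as defects were shifted above. Shifting all of them to $c_1,\dots,c_\ell$ shows that $S$-good vectors exist.

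If $x$ is already $S$-good, this shifting can be done without changing $x$ on $S\cap I$. It results in charge $-1$ at each $c_i$ and charge 0 elsewhere. Two vectors with the same charges differ by an element of $U$. Consequently,
$$\text{if $x$ and $x'$ are $S$-good, then $x=x'+w$ on $S\cap I$ for some $w\in U$.}\tag{1}$$

For each $S\supseteq S_0$ with $|S|\le k$, choose an $S$-good vector $x_S$. Let $\eta_S(u)$ be the restriction of $L_{x_S+u}$ to $S$. The vector $x_S+u$ is $S$-good, so $\eta_S(u)\in W(S)$, and a) holds by construction. If $S_0\subseteq S'\subseteq S$, then both $x_S$ and $x_{S'}$ are $S'$-good. Applying (1) to $S'$ gives b). ∎

*Proof of Theorem 9.* Suppose that an $\mathcal O$-program solves $\mathrm{CSP}(K_3)$. It uses finitely many oracles, so we may assume that $\mathcal O$ is finite. For each $(A,B)\in\mathcal O$, fix a structure $C$ with $A\to C\to B$ and a cyclic polymorphism of $C$. We may assume that its arity is prime: if $p$ divides the arity of a cyclic operation $\omega$, then $\omega(x_1,\dots,x_p,\dots,x_1,\dots,x_p)$ is cyclic of arity $p$. Let $\mathcal P$ be the set of these primes, and choose $H$ as above.

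By Theorem 3 a) and Lemma 4, some $\mathcal O$-program $\Pi$ solves $\mathrm{CSP}(\Delta_H)$. Let $k\ge4$ bound the arities of its predicates and the number of variables in each rule. Let $\Psi$ be the grid instance for this $k$.

The structure $\Delta_H$ is itself a satisfiable instance. Let $P^H$ be the relation that the eager evaluation on this instance computes for $P$. Then $\mathtt{false}^H$ is empty.

We claim that if the cautious evaluation on $\Psi$ derives $P(\bar e)$, and $S_0$ is the set of entries of $\bar e$, then $h(\bar e)\in P^H$ for all $h\in W(S_0)$. Since $W(\emptyset)$ is non-empty, the claim implies that $\mathtt{false}$ is not derived on the unsatisfiable instance $\Psi$. This is the required contradiction.

We prove the claim by induction. For the constraints of $\Psi$ it follows from Lemma 10. For a ground ordinary rule with edge set $S$, extend $h$ to a map in $W(S)$. By Lemma 10 and induction, this map sends the body to literals derived on $\Delta_H$. Hence it does the same for the head.

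Now let $P(\bar e)$ be derived by an oracle $(A,B)$. Let $C$ be the corresponding structure and $\omega$ its cyclic polymorphism, of arity $p$. Assume that $h(\bar e)\notin P^H$ for some $h\in W(S_0)$. Then the final query of $P(h(\bar e))$ on $\Delta_H$ has a solution in $A$, and hence a solution $g$ in $C$. Extend $g$ arbitrarily to all ground terms over $H$. Take $U$ and the maps $\eta_S$ from Lemma 11.

There is a polymorphism $\Omega\colon C^U\to C$ that is invariant under translations of the index set $U$. To see this, identify $U$ with $\mathbb F_p^r$, let $\Omega_0$ be the identity, and put
$$\Omega_j(\xi)=\omega\big(\Omega_{j-1}(\xi(0,\cdot)),\dots,\Omega_{j-1}(\xi(p-1,\cdot))\big)\qquad\text{for }\xi\colon\mathbb F_p^j\to C.$$
Invariance in the first coordinate holds because $\omega$ is cyclic, and in the other coordinates by induction. Let $\Omega=\Omega_r$.

Let $f(\bar d)$ be a term in the query of $P(\bar e)$, and let $S'$ be the set of entries of $\bar e$ and $\bar d$. These edges occur in one ground rule, so $|S'|\le k$. Define
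$$g'(f(\bar d))=\Omega\Big(u\mapsto g\big(f(\eta_{S'}(u)(\bar d))\big)\Big).$$
By Lemma 11 b) and the invariance of $\Omega$, we obtain the same value if $S'$ is replaced by any larger set of at most $k$ edges.

Consider a constraint $M(f_1(\bar d_1),\dots,f_m(\bar d_m))$ of the query, posted by a ground rule with edge set $S$. For every $u\in U$, the map $\eta_S(u)$ sends $\bar e$ to $h(\bar e)$. By Lemma 10 and induction, it sends the body of the rule to literals derived on $\Delta_H$. Hence the tuple
$$\Big(g\big(f_1(\eta_S(u)(\bar d_1))\big),\ \dots,\ g\big(f_m(\eta_S(u)(\bar d_m))\big)\Big)$$
belongs to the relation $M$ of $C$. Applying $\Omega$ to these $|U|$ tuples shows that $g'$ satisfies the constraint.

So the query has a solution in $C$, and hence in $B$. This contradicts the derivation of $P(\bar e)$ and proves the claim. ∎

## 6 Temporal Constraint Languages and Oracles

We can now treat all finite temporal constraint languages.

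**Theorem 12.** *Let $\Gamma$ be a TCL whose CSP cannot be solved by Datalog, and let $\mathcal O$ be a set of compact oracles. Some $\mathcal O$-program solves $\mathrm{CSP}(\Gamma)$ if and only if some $\mathcal O$-program solves $\mathrm{CSP}(K_3)$. Likewise, $\mathrm{CSP}(\Gamma)$ has a Datalog reduction to a given compact oracle if and only if $\mathrm{CSP}(K_3)$ has one.*

*Proof.* Suppose that an $\mathcal O$-program solves $\mathrm{CSP}(\Gamma)$. By Theorem 3 b) and Lemma 4, there is an $\mathcal O$-program for $R^{\min}$ or for the 1-in-3 relation. In the first case we apply Theorem 7. In the second case we apply Theorem 3 a) and Lemma 4.

For the converse we use the usual encoding of weak orders by comparisons, as in [8]. Introduce a term $f(x,y)$ with values in $\{<,=,>\}$ for each pair of elements. For every triple of elements, post the constraint that its nine comparisons are those of some triple of rationals. For every constraint $R(x_1,\dots,x_r)$, post the constraint that the values $f(x_i,x_j)$ are the comparisons of some tuple in $R$. This is a Datalog reduction from $\mathrm{CSP}(\Gamma)$ to a finite structure. Since $K_3$ pp-constructs that structure, Lemma 4 turns a program for $\mathrm{CSP}(K_3)$ into one for $\mathrm{CSP}(\Gamma)$.

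All these steps turn Datalog reductions into Datalog reductions. ∎

**Corollary 13.** *Let $\Gamma$ be a TCL whose CSP cannot be solved by Datalog, for instance $(\mathbb Q;R^{\min})$.*

a) *No program whose oracles are all compact and cyclic solves $\mathrm{CSP}(\Gamma)$.*

b) *For a finite structure $A$, some $\{A\}$-program solves $\mathrm{CSP}(\Gamma)$ if and only if $A$ has no cyclic polymorphism. In that case a Datalog reduction suffices.*

c) *If $A$ is finite and some $\{(A,B)\}$-program solves $\mathrm{CSP}(\Gamma)$, then $\mathrm{PCSP}(A,B)$ is NP-hard under polynomial-time Turing reductions. If the program is a Datalog reduction, then $\mathrm{PCSP}(A,B)$ is NP-hard under many-one reductions.*

*Proof.* Part a) combines Theorems 12 and 9, and it gives one direction of b). If $A$ is finite and has no cyclic polymorphism, then $\mathrm{CSP}(K_3)$ has a Datalog reduction to $A$ by Theorem 3 a) and Lemma 4. Theorem 12 now gives the other direction.

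For c), evaluate the program for $\mathrm{CSP}(K_3)$ given by Theorem 12, and answer its queries with any procedure for $\mathrm{PCSP}(A,B)$. This takes polynomially many steps and queries of polynomial size. The result contains the cautious result and is contained in the eager one, so it decides 3-colourability. In the case of a Datalog reduction, the single query is a many-one reduction. ∎

Compactness cannot be omitted from Theorem 12 or from Corollary 13 a).

**Example.** Let $A=(\mathbb Q;\ 2x>y+z)$. This oracle is cyclic, because $A$ is preserved by averaging. By Theorem 9, it does not enable Datalog to solve 3-colourability.

However, $A$ and $(\mathbb Q;R^{\min})$ have the same satisfiable instances. The inequality $2x>y+z$ implies $R^{\min}(x,y,z)$. Conversely, given a solution for $R^{\min}$, replace its $i$-th smallest value by $-3^{-i}$. Now $x>y$ implies $y\le 3x$, and hence $y+z<2x$, as all values are negative. The case $x>z$ is symmetric. Thus a single query to $A$ solves $\mathrm{CSP}(R^{\min})$.

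## 7 Conclusion

The Datalog lower bound for $R^{\min}$ survives the addition of all oracles from the tractable side of the finite-domain dichotomy, together with linear equations over the integers and over $[0,1]$. Any finite structure from the other side destroys it. Passing to fixed-point logic, where universal quantification is available, destroys it as well [10].

Our instances $\Phi_G$ are exponentially large, so the argument says little about how the width of a program must grow with the size of the instance. For the closely related graph ordering principle, Galesi and Lauria [13] proved a linear degree lower bound in polynomial calculus. We leave open whether linearly many variables per rule are necessary for $\mathrm{CSP}(R^{\min})$ with every finite oracle that has a cyclic polymorphism.
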